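\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\bl}{{\boldsymbol l}}
\newcommand{\opt}{{\rm opt}}

\begin{document}
\title{Tight Redundancy Bounds for Codes\\ Optimized for the Wrong Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary prefix code that minimizes exponential redundancy with exponent $d$ has redundancy below one bit. We ask what happens when the same code is judged with another exponent~$c$. For every $d\ge 0$ and $c>-1$ we find the exact worst case over finite sources. It is one bit up to a first threshold in $c$, follows an explicit curve up to a second threshold, and is infinite from there on. For ordinary Huffman coding the first threshold is exactly $2$: every Huffman code satisfies $\sum_i p_i^3 4^{l_i}<4$, and the one-bit bound fails for every larger exponent. For all $d>-1$ we also show that, below the second threshold, using the wrong exponent costs at most a constant (depending on $c$ and $d$) times the largest symbol probability.
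\end{abstract}

\section{Introduction}

The usual proof that a Huffman code comes within one bit of entropy never examines the Huffman code. It examines the Shannon code and then appeals to optimality. It therefore says nothing about a criterion stricter than the one being optimized.

Let $p_1\ge\cdots\ge p_n>0$, $n\ge2$, be a probability mass function, let $\bl$ be the lengths of a binary prefix code, and write $\lg=\log_2$. A natural scale of criteria is \textit{exponential redundancy} \cite{Nath,Baer06,Baer11},
$$R^d(p,\bl)\triangleq\frac1d\lg\sum_i p_i^{1+d}2^{dl_i},\qquad d>-1.$$
This is the R\'enyi divergence of order $1+d$ of $p$ from $(2^{-l_i})$. It is nondecreasing in $d$, and its limit $R^0$ is average redundancy. Call a code \textit{$d$-optimal} if it attains the minimum $R^d_\opt(p)$. The Shannon code gives the \textit{unit-sized bound} $0\le R^d_\opt(p)<1$. Blumer and McEliece \cite{BlMc} and Baer \cite{Baer11,Baer11b} refined this bound for codes designed and judged with the same exponent.

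We separate the two exponents and seek
$$\Omega(d,c)\triangleq\sup\{R^c(p,\bl):\ \bl\mbox{ is $d$-optimal for }p\},$$
the supremum being over all finite sources. Monotonicity gives $\Omega(d,c)\le1$ for $c\le d$. The question is whether the unit-sized bound survives beyond $d$, how far, and what replaces it.

The closest earlier results concern $d=0$. Katona and Nemetz \cite{KaNe} showed that a Huffman codeword can be about $1.44$ times as long as its self-information, so $l_i+\lg p_i$ is unbounded. Schack \cite{Scha} showed that $l_i+\lg p_i>m$ has probability less than $2^{2-\eta(m-2)}$, where $\eta\approx2.27$. It follows that $\Omega(0,c)$ is finite for $c<\eta$, and integrating his estimate bounds $\Omega(0,2)$ by about $4.4$ bits.

Theorem~\ref{main} determines $\Omega(d,c)$ for all $d\ge0$. In particular, $\Omega(0,c)=1$ if and only if $c\le2$, and every Huffman code satisfies
\begin{equation}
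\sum_i p_i^3\,4^{l_i}<4. \label{cubic}
\end{equation}
Theorem~\ref{loss} determines, for all $d>-1$, when $\Omega(d,c)$ is finite, and shows that a $d$-optimal code is then within $O(p_1)$ of being $c$-optimal. We do not determine the finite values of $\Omega(d,c)$ when $d<0$ and $c>d$.

\section{Applications}

\subsection{Exponential-average length}

Campbell's objective $L_a=\log_a\sum_ip_ia^{l_i}$ \cite{Camp}, for $a>1/2$, is tied to R\'enyi entropy of order $\alpha=1/(1+\lg a)$ by
$$L_a(p,\bl)-H_\alpha(p)=R^{\lg a}(\hat p,\bl),\qquad \hat p_i\propto p_i^\alpha$$
(see \cite{BlMc,Baer11}). The ideal lengths are thus $-\lg\hat p_i$, which suggests giving the weights $p_i^\alpha$ to an unmodified Huffman coder. By Theorem~\ref{main}, this meets Campbell's bound $L_a<H_\alpha+1$ for all sources if and only if $a\le4$. The gap $L_a-H_\alpha$ is bounded if and only if $a<4.825\ldots$.

\subsection{Overshooting the one-bit allowance}

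Code each symbol of a finite-alphabet process with a Huffman code for its conditional distribution. Let $T_N$ be the code length of the first $N$ symbols, minus their self-information, minus $N$. With Shannon codes $T_N$ would never be positive. With Huffman codes, (\ref{cubic}) makes $4^{T_N}$ a supermartingale, so
$${\mathbb P}\bigl[\,T_N\ge x\mbox{ for some }N\,\bigr]\le4^{-x}.$$
The base $4$ is optimal. For any $c>2$, Theorem~\ref{main} supplies a memoryless source with ${\mathbb E}\,2^{cT_1}>1$. Then ${\mathbb E}\,2^{c'T_1}=1$ for some $c'\in(2,c)$, and the probability above has order $2^{-c'x}$ by Cram\'er's ruin estimate \cite[Ch.~XII]{Fell}.

\section{Bounds}

Throughout, $t=1+d$, $s=1+c$, and $b=2^{d/t}$. A $d$-optimal code is found by Huffman's algorithm with the combining rule
$$f(x,y)=f^d(x,y)\triangleq\left(2^dx^t+2^dy^t\right)^{1/t}$$
\cite{Park}, and every $d$-optimal $\bl$ arises from some way of breaking ties \cite{Baer11}. The function $f$ is twice the power mean of order~$t$. It is increasing and homogeneous, with $f(x,x)=2x$ and $f(x,0)=bx$.

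Define $\rho=\rho(d)>0$ by
$$f(\rho,\rho^2)=1,\quad\mbox{i.e.,}\quad
\rho^{\,t}=\frac{\sqrt{1+2^{2-d}}-1}{2}.$$
This is the largest ratio of a geometric source for which the unary code is $d$-optimal \cite{GaVV,Baer08}. Clearly $b\rho<1$. From $2\sqrt{xy}<f(x,y)<2x$ for $x>y$ we get $1/2<\rho<2^{-2/3}$.

The two thresholds $c_1(d)$ and $c_\infty(d)$ are the positive solutions of
\begin{equation}
(1-\rho)^{1+c_1}+2^{c_1}\rho^{1+c_1}=1,\qquad
2^{c_\infty}\rho^{1+c_\infty}=1. \label{thr}
\end{equation}
The bounds on $\rho$ give $2<c_\infty<\infty$. The function $(1-\rho)^{1+c}+2^c\rho^{1+c}$ is strictly convex in $c$, equals $1$ at $0$, is below $1$ at $c=1$, and is above $1$ at $c_\infty$. Hence $c_1$ is unique and lies in $(1,c_\infty)$. The function is below $1$ on $(0,c_1)$ and above $1$ beyond $c_1$. For $d=0$ we have $1-\rho=\rho^2$ and $\rho^3=\sqrt5-2$, so $\rho^6+4\rho^3=1$. That is, $c_1(0)=2$.

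An optimal $\bl$ has Kraft sum $1$, so we can build a tree for it from the deepest level upward. Give leaf $i$ weight $p_i$ and level $l_i$. On each level, sort the nodes by weight, pair consecutive nodes, and give the parent of weights $x,y$ the weight $f(x,y)$. Write $w(v)$ for the weight of node $v$. Let $m_k$ and $\mu_k$ be the largest and smallest weights on level $k$, both being $0$ if the level is empty. Put
$$q_i=2^{-l_i},\qquad X_i=p_i2^{l_i},$$
so that $\sum_iq_iX_i=1$ and $\sum_iq_iX_i^s=2^{cR^c(p,\bl)}$. For $x\ge y\ge0$ let
$$J_F(x,y)\triangleq F(x)+F(y)-2F\left(\tfrac12f(x,y)\right).$$

The first theorem reduces the tree to one number per level. Its second part adapts the Fibonacci argument of \cite{KaNe}. Its third part builds on Gallager's idea of telescoping over the ordered list of siblings~\cite{Gall}.

\begin{theorem}\label{tree}
Let $d>-1$ and let $\bl$ be $d$-optimal for $p$. The tree above has the following properties.
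\begin{enumerate}
\item The root has weight $m_0=b^{R^d(p,\bl)}$. If $u$ is deeper than $v$ and is not a descendant of $v$, then $w(u)\le w(v)$.
\item For $j>k$, $m_j\le b^{-1}\rho^{\,j-k-1}m_k$.
\item Suppose $G(z)=F(z^{1/t})$ is continuous and convex on $[0,\infty)$. Then $J_F(x,y)$ is nonincreasing in $y\in[0,x]$, strictly so if $G$ is strictly convex, and
$$\sum_iq_iF(X_i)\le F(m_0)+\sum_{k\ge1}2^{-k}J_F(2^km_k,2^k\mu_k).$$
\item If $d\ge0$, then $\mu_k\ge m_{k+1}$ and
\begin{equation}
m_k\ge f(m_{k+1},m_{k+2})\quad\mbox{for all }k\ge0. \label{adm}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By induction, $w(v)^t$ is the sum of $p_i^t2^{d(l_i-k)}$ over the leaves below a level-$k$ node $v$. This gives $m_0$. If $u$ is on level $j>k$ and not below $v$, exchanging their subtrees changes $d^{-1}\sum_ip_i^t2^{dl_i}$ by
$$\frac{2^{dj}-2^{dk}}{d}\left(w(v)^t-w(u)^t\right).$$
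For $d=0$ it changes expected length by $(j-k)(w(v)-w(u))$. Optimality makes the change nonnegative, proving the first property.

For the second, let $v_0$ be on level $j$, with successive ancestors $v_1,v_2,\ldots$. Then $w(v_1)\ge bw(v_0)$. For $i\ge1$ the sibling of $v_i$ weighs at least $w(v_{i-1})$, so $w(v_{i+1})\ge f(w(v_i),w(v_{i-1}))$. Since $b\rho<1$ and $f(\rho,\rho^2)=1$, induction gives $w(v_i)\ge b\rho^{1-i}w(v_0)$. Take $i=j-k$.

For the third, start with the root and repeatedly replace a node by its children in the sum $\sum_v2^{-k}F(2^kw(v))$, where $k$ is the level of $v$. The sum starts at $F(m_0)$ and ends at $\sum_iq_iF(X_i)$. A sibling pair $x\ge y$ on level $k$ adds $2^{-k}J_F(2^kx,2^ky)$. With $G''$ viewed as a nonnegative measure,
$$J_F(x,y)=\int\bigl(\min\{z-y^t,\,x^t-z\}\bigr)_+\,G''(dz),$$
which shows the monotonicity in $y$. The sibling pairs on level $k$ span subintervals of $[\mu_k,m_k]$ with disjoint interiors. Their tent-shaped integrands therefore sum to at most the integrand for the whole interval.

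Finally, if $d\ge0$ then $b\ge1$, so no child outweighs its parent. With the first property this gives $\mu_k\ge m_{k+1}$. The heaviest node on level $k+1$ thus has a sibling of weight at least $m_{k+2}$, and (\ref{adm}) follows.
\end{IEEEproof}

We can now determine the worst case.

\begin{theorem}\label{main}
For $d\ge0$ and $c>-1$, with $c_1$ and $c_\infty$ as in (\ref{thr}),
$$\Omega(d,c)=\begin{cases}
1,&c\le c_1,\\[2pt]
\displaystyle1+\frac1c\lg\frac{(1-\rho)^{1+c}}{1-2^c\rho^{1+c}},&c_1\le c<c_\infty,\\[8pt]
\infty,&c\ge c_\infty.
\end{cases}$$
No finite source attains this value. It is approached by sources whose $d$-optimal lengths are unique, so no tie-breaking rule can improve it.
\end{theorem}

\begin{IEEEproof}
Write $\bar\rho=1-\rho$ and $\gamma=2^c\rho^s$. Then $\gamma<1$ exactly when $c<c_\infty$.

\subsubsection{Lower bound}

The source $(1-\epsilon,\epsilon)$ has $R^c\to1$ as $\epsilon\to0$. Next consider the weights and lengths
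\begin{equation}
(\rho^2,\rho^3,\ldots,\rho^{N+1},\rho^N),\qquad(1,2,\ldots,N,N). \label{chain}
\end{equation}
The last two weights are smallest, and they merge into $\rho^{N-1}$, leaving the same list for $N-1$. These lengths are therefore $d$-optimal, and the root has weight~$1$. After normalizing the weights,
$$\sum_iq_iX_i^s=
\frac{\rho^s(\gamma+\gamma^2+\cdots+\gamma^N)+\gamma^N}
{\left(\rho^2(1-\rho^N)/\bar\rho+\rho^N\right)^s}.$$
As $N\to\infty$, this tends to infinity if $\gamma\ge1$, and otherwise to
$$C\triangleq\frac{2^c\bar\rho^{\,s}}{1-\gamma}.$$
To remove ties, multiply each weight by $(1-\epsilon)^{l_i}$. The two items to be merged on level $k$ then weigh at most $\rho^k(1-\epsilon)^k$, while all others weigh at least $\rho^k(1-\epsilon)^{k-1}$. Let $\epsilon\to0$ for each $N$. This construction is valid for every $d>-1$.

\subsubsection{Upper bound, reduction to sequences}

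It suffices to prove $\sum_iq_iX_i^s<C$ for $c_1\le c<c_\infty$. Indeed, $C=2^c$ at $c=c_1$, and $R^c\le R^{c_1}$ for smaller $c$. In this range,
\begin{equation}
s>2,\qquad 0<1-\gamma\le\bar\rho^{\,s},\qquad C\ge2^c. \label{range}
\end{equation}

For $x\ge y\ge0$ define
\begin{align*}
\Delta(x,y)&=2^c(x^s+y^s)-f(x,y)^s,\\
\Gamma(x,y)&=f(x,y)-x-y.
\end{align*}
Since $t\ge1$, $\Gamma$ is convex in $y$. Its values at $y=0$ and $y=x$ give
\begin{equation}
\Gamma(x,y)\le(b-1)(x-y). \label{chord}
\end{equation}
At $(\rho,\rho^2)$ this reads $\bar\rho\,(1-(b-1)\rho)\le\rho^2$. Using $b\rho<1$, we get
\begin{equation}
h\triangleq\bar\rho/\rho^2\le b, \label{hb}
\end{equation}
with strict inequality if $d>0$. For $d>0$ it follows that $\bar\rho^{\,t}+2^d\rho^t<2^d(\rho^{2t}+\rho^t)=1$, so $c_1>d$. This also holds for $d=0$. Hence $s>t$.

Call a nonnegative, finitely supported sequence $(m_k)_{k\ge0}$ \textit{admissible} if it satisfies (\ref{adm}). It need not come from a tree. Admissible sequences are nonincreasing, and their shifts are admissible. Define
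\begin{align*}
E_k&=\sum_{j>k}2^{c(j-k-1)}\Delta(m_j,m_{j+1}),\qquad \Psi_k=m_k^s+E_k,\\
\Pi_k&=m_k-\sum_{j>k}\Gamma(m_j,m_{j+1}).
\end{align*}
Apply the third property of Theorem~\ref{tree} to $F(x)=x^s$ and to $F(x)=-x$, and use the fourth to lower each $\mu_k$ to $m_{k+1}$. This yields
$$\sum_iq_iX_i^s<\Psi_0,\qquad\Pi_0\le\sum_iq_iX_i=1.$$
The first inequality is strict because $\mu_k>0=m_{k+1}$ on the deepest level. Moreover, (\ref{chord}) and $m_0\ge bm_1$ give, for any admissible sequence,
\begin{equation}
\Pi_0\ge m_0-(b-1)m_1\ge m_0/b\ge\max\{m_0/2,\,m_1\}. \label{mass}
\end{equation}
So it remains to show that every admissible sequence satisfies
\begin{equation}
\Psi_0\le C\,\Pi_0^s. \label{goal}
\end{equation}

\subsubsection{Upper bound in terms of root weight}

Let $\kappa=C/h^s=2^c\rho^{2s}/(1-\gamma)$. By (\ref{range}) and (\ref{hb}), $\kappa\ge2^c/b^s=2^{s/t-1}>1$. We claim that
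\begin{equation}
E_k\le(\kappa-1)\min\{m_k,\,m_{k+1}/\rho\}^s. \label{claim}
\end{equation}
Both sides vanish for large $k$, and we use downward induction. With $x=m_{k+1}$ and $y=m_{k+2}$, the identity $E_k=\Delta(x,y)+2^cE_{k+1}$ shows that $E_k$ is at most
$$B(x,y)\triangleq\Delta(x,y)+2^c(\kappa-1)\min\{x,\,y/\rho\}^s.$$
This function is homogeneous of degree $s$, and
$$B(\rho,\rho^2)=2^c\rho^{2s}+\gamma\kappa-1=\kappa-1.$$

Suppose $y\ge\rho x$. Since $\Delta$ is $2^cJ_F$ for $F(x)=x^s$, it is nonincreasing in $y$. Thus $B(x,y)\le B(x,\rho x)=(\kappa-1)(x/\rho)^s$. Also $x/\rho=f(x,\rho x)\le f(x,y)\le m_k$, so (\ref{claim}) holds.

Suppose $y<\rho x$, and scale so that $f(x,y)=1$. Then $(x^t,y^t)$ lies on the segment from $(b^{-t},0)$ to $(\rho^t,\rho^{2t})$. On this segment
$$B=2^c(x^s+y^s)-1+2^c(\kappa-1)(y/\rho)^s$$
is convex in $(x^t,y^t)$, because $s>t$. Its endpoint values are $2^c/b^s-1\le\kappa-1$ and $\kappa-1$. Undoing the scaling, $B(x,y)\le(\kappa-1)f(x,y)^s$. As $f(x,y)\le\min\{m_k,x/\rho\}$, (\ref{claim}) holds again.

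In particular,
\begin{equation}
\Psi_k\le C\,(m_k/h)^s. \label{root}
\end{equation}
For $d=0$ we have $h=1$ and $\Pi_0=m_0$, so this already proves the theorem for Huffman codes.

\subsubsection{Upper bound in terms of total probability}

We will use the inequality
\begin{equation}
2^c(y^s+Cz^s)\le C(y+z)^s\quad\mbox{if }0\le z\le\rho(y+z). \label{step}
\end{equation}
To check it, take $y+z=1$. The left side is convex in $z$, equals $2^c\le C$ at $z=0$, and equals $C$ at $z=\rho$.

We prove (\ref{goal}) by induction on the number of nonzero terms. The zero sequence is trivial. Otherwise, first lower $m_0$ continuously to $f(m_1,m_2)$. The sequence stays admissible, and by (\ref{range}) and (\ref{mass}),
$$\frac{\partial}{\partial m_0}(C\Pi_0^s-\Psi_0)=s(C\Pi_0^c-m_0^c)\ge0.$$
So it suffices to treat $m_0=f(m_1,m_2)$, in which case
\begin{equation}
\Psi_0=2^c(m_2^s+\Psi_1),\qquad\Pi_0=m_2+\Pi_1. \label{rec}
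\end{equation}
Next lower $m_1$ to $f(m_2,m_3)$ while keeping $m_0=f(m_1,m_2)$. Again the sequence stays admissible. By (\ref{rec}), the derivative of $C\Pi_0^s-\Psi_0$ in $m_1$ along this path is $s(C\Pi_0^c-2^cm_1^c)$, which is nonnegative by (\ref{mass}). We may therefore also assume
$$\Psi_1=2^c(m_3^s+\Psi_2),\qquad\Pi_1=m_3+\Pi_2.$$

If the sequence is now zero, we are done. Otherwise scale it so that $\Pi_0=1$. Its shifts have fewer nonzero terms, so $\Psi_1\le C\Pi_1^s$ and $\Psi_2\le C\Pi_2^s$. If $m_2\ge\bar\rho$, then $\Pi_1\le\rho$, and (\ref{step}) with (\ref{rec}) gives $\Psi_0\le C$.

If $m_2<\bar\rho$, set $x=m_2$, $y=m_3$, and $z=(\Psi_2/C)^{1/s}$. Then
$$\Psi_0=S(x,y,z)\triangleq2^cx^s+4^cy^s+4^cCz^s.$$
By (\ref{root}) and $z\le\Pi_2$, these variables satisfy
$$x\le\bar\rho,\qquad y\le x,\qquad hz\le x,\qquad x+y+z\le1.$$
Increase $x$, and then if necessary $y$ and $z$, until $x+y+z=1$. This is possible within the constraints, since $2\bar\rho+\rho^2=1+\bar\rho^2>1$, and it can only increase $S$. The point now lies in the triangle with vertices
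$$(\bar\rho,\ \rho\bar\rho,\ \rho^2),\qquad
(\bar\rho,\ \bar\rho,\ 2\rho-1),\qquad
\frac{(\bar\rho,\ \bar\rho,\ \rho^2)}{1+\bar\rho^2}.$$
As $S$ is convex, only the vertices need checking. At the first two, $y+z=\rho$ and $z\le\rho^2$, so (\ref{step}) gives $S\le2^c(\bar\rho^{\,s}+C\rho^s)=C$. At the third, (\ref{range}) and $2\bar\rho<1$ give
\begin{align*}
(1+\bar\rho^2)^s\,S/C&=(1-\gamma+\gamma^2)+2^c(1-\gamma)\\
&\le1+\tfrac12(2\bar\rho)^s\le1+2\bar\rho^2\le(1+\bar\rho^2)^s.
\end{align*}
Thus $S\le C$ throughout, which proves (\ref{goal}).
\end{IEEEproof}

\begin{table}[t]
\caption{Thresholds for the unit-sized bound and for boundedness}
\label{tab}
\centering
\begin{tabular}{c|ccccc}
$d$&$0$&$1$&$2$&$4$&$8$\\ \hline
$\rho$&$0.618$&$0.605$&$0.592$&$0.568$&$0.540$\\
$c_1$&$2$&$2.411$&$2.942$&$4.363$&$8.039$\\
$c_\infty$&$2.271$&$2.636$&$3.118$&$4.451$&$8.051$
\end{tabular}
\end{table}

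Table~\ref{tab} lists some thresholds; $c_\infty(0)$ is Schack's constant~$\eta$. The tolerance for error in the exponent shrinks exponentially. From $1+c_\infty=(1+d)/(1-\lg(1+\rho^t))$ we obtain
$$0<c_1-d<c_\infty-d\sim(1+d)2^{-d}/\ln2\qquad(d\to\infty).$$
At the other extreme, $c_\infty\to2$ as $d\downarrow-1$.

The restriction $d\ge0$ cannot simply be dropped. Take eight items of weight $1$ and one of weight $\epsilon$, with $d$ so close to $-1$ that $2^d+2^{2d}+\cdots+2^{7d}<1$. For small $\epsilon$, each of the first seven merged items is lighter than $1$, so the lengths are $1,2,\ldots,8,8$. Then $R^0\to3/2$ as $\epsilon\to0$, whereas the formula would give~$1$. The second threshold does remain valid for negative $d$, and below it much more than boundedness is true.

\begin{theorem}\label{loss}
Let $d>-1$. If $-1<c<c_\infty(d)$, there is a constant $K$, depending only on $c$ and $d$, such that
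$$R^c(p,\bl)\le R^c_\opt(p)+Kp_1$$
for every $p$ and every $d$-optimal $\bl$. If also $c>d$, the term $Kp_1$ cannot be replaced by $o(p_1)$. If $c\ge c_\infty(d)$, then for each $\epsilon>0$ the difference $R^c(p,\bl)-R^c_\opt(p)$ is unbounded over sources with $p_1\le\epsilon$ and their $d$-optimal codes.
\end{theorem}

\begin{IEEEproof}
We show that, apart from a set of small Kraft sum, $\bl$ rounds $-\lg p_i$ at a common threshold. Rounding of this kind underlies the generalized Shannon codes of \cite{BlMc,DrSz}. Let $\psi_c(x)=(x^c-1)/c$, with $\psi_0=\ln$, and let $\theta_c=-\psi_c(1/2)>0$. Then
$$\sum_ip_i\psi_c(X_i)=\psi_c(2^{R^c}),\qquad\psi_c(x)-\psi_c(x/2)=\theta_cx^c.$$
Assume $c<c_\infty$. Below, $K$ denotes constants depending only on $c$ and $d$, and $q({\mathcal A})=\sum_{i\in{\mathcal A}}q_i$.

Let $k=\min_il_i$, so that levels $0,\ldots,k$ are full. We first show that
\begin{equation}
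2^{-k}\le Kp_1,\qquad2^jm_j\le4\quad(j\le k). \label{top}
\end{equation}
Level $k$ contains a leaf, so $m_{k+1}\le p_1$ by Theorem~\ref{tree}, and $m_k\le2p_1$. Also $m_j\le2m_{j+1}$ for $j<k$. Hence $\min\{1,b\}\le m_0\le2^{k+1}p_1$, which is the first assertion. For the second it suffices to take $j=k$. If $d\ge0$, all nodes on level $k-1$ weigh at least $m_k$, so $2^{k-1}m_k\le m_0<2$. If $d<0$, then $f(x,y)\le x+y$, so a node weighs at most the probability of its subtree. The heaviest node on level $k$ and the level-$(k-1)$ nodes other than its parent have disjoint subtrees, each of probability at least $m_k$. Thus $2^{k-1}m_k\le1$.

Let $\sigma=\max\{s,t,2\}$, so that $2^{\sigma-1}\rho^\sigma<1$. Apply Theorem~\ref{tree} with $F(x)=(x^\sigma-4^\sigma)_+$, noting that $J_F(x,y)\le2F(x)$. By (\ref{top}), levels up to $k$ contribute nothing. The second property then gives
$$\sum_iq_iF(X_i)\le2\sum_{j>k}2^{(\sigma-1)j}m_j^\sigma\le K2^{-k}.$$
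Therefore, for any set ${\mathcal A}$ of items,
\begin{equation}
\sum_{i\in{\mathcal A}}q_iX_i^\sigma\le4^\sigma q({\mathcal A})+K2^{-k}. \label{ui}
\end{equation}
Taking all items shows $R^c\le R^{\sigma-1}\le K$. By (\ref{top}), this proves the desired inequality for bounded $k$, so we may assume that $k$ is large.

Let $x$ be the largest number with $q(\{i:X_i\ge x\})\ge2^{-k}$, and put
$${\mathcal U}=\{i:X_i>x\},\qquad{\mathcal V}=\{i:X_i<x/2\}.$$
Then $q({\mathcal U})<2^{-k}$. All $q_i$ are powers of two not exceeding $2^{-k}$. Adding them in nonincreasing order, we can thus choose ${\mathcal A}\subseteq\{i:X_i\ge x\}$ with $q({\mathcal A})=2^{-k}$ exactly.

If $q({\mathcal V})\ge2^{1-k}$, choose in the same way ${\mathcal B}\subseteq{\mathcal V}$ with $q({\mathcal B})=2^{1-k}$. Shorten the codewords in ${\mathcal A}$ by one bit and lengthen those in ${\mathcal B}$ by one bit. The Kraft sum is unchanged, while $\sum_ip_i\psi_d(X_i)$ changes by
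$$\theta_d\Bigl(\tfrac12\sum_{i\in{\mathcal B}}q_i(2X_i)^t-\sum_{i\in{\mathcal A}}q_iX_i^t\Bigr)<0.$$
This contradicts $d$-optimality, so $q({\mathcal V})<2^{1-k}$.

Applying (\ref{ui}) to ${\mathcal A}$ gives $x\le K$. Applying it to ${\mathcal U}$, with $X_i\le1+X_i^\sigma$, gives $1=\sum_iq_iX_i\le x+K2^{-k}$. Hence $x\ge1/2$ for large $k$.

Now let $g(y)=\psi_c(y)+\theta_cx^s/y$. Since
$$g(y)-g(y/2)=\theta_c(y^s-x^s)/y,$$
the minimum of $g$ on $\{2^jp_i:j\in{\mathbb Z}\}$ is attained at any member $X_i^*$ lying in $[x/2,x]$. For any prefix code $\bl'$, with $X'_i=p_i2^{l'_i}$, the Kraft inequality says $\sum_ip_i/X'_i\le1=\sum_ip_i/X_i$. Therefore
$$\sum_ip_i\bigl(\psi_c(X_i)-\psi_c(X'_i)\bigr)\le\sum_ip_i\bigl(g(X_i)-g(X_i^*)\bigr).$$
On the right, terms outside ${\mathcal U}\cup{\mathcal V}$ vanish. A term in ${\mathcal V}$ is at most $\theta_cx^sq_i\le Kq_i$. A term in ${\mathcal U}$ is at most
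$$q_iX_i\bigl(\psi_c(X_i)-\psi_c(1/4)\bigr)\le Kq_iX_i^\sigma,$$
because $X_i\ge1/2$ and $\psi_c\le\psi_{\sigma-1}$. By (\ref{ui}) and (\ref{top}), the total is at most $Kp_1$. Both $R^c(p,\bl)$ and $R^c_\opt(p)$ lie in $[0,K]$, where the derivative of $R\mapsto\psi_c(2^R)$ is bounded away from zero. This proves the first statement.

For the others, add $2^k-1$ items of weight $1$ to (\ref{chain}). The algorithm first merges (\ref{chain}) into one item of weight $1$ and then builds a full tree of depth~$k$. After normalization, $p_1\le1/(2^k-1)$. If $c\ge c_\infty$, fix a large $k$ and let $N\to\infty$. Then $R^c\to\infty$, while $R^c_\opt<1$.

If $d<c<c_\infty$, take $N=3$ and let $k\to\infty$. Replace the relative lengths $(1,2,3,3)$ in this subtree by $(2,2,2,2)$. With $P\sim2^k$ the total weight, this lowers $\sum_ip_i\psi_c(X_i)$ by
$$\psi_c(2)\,2^{c(k+1)}P^{-s}\left(f^c(\rho^3,\rho^4)^s-\rho^{2s}\right).$$
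The last factor is positive, since $f^c(\rho^3,\rho^4)>f^d(\rho^3,\rho^4)=\rho^2$ by the power mean inequality. The loss is therefore at least a positive multiple of $2^{-k}$, and $p_1\sim2^{-k}$.
\end{IEEEproof}

For a numerical illustration, take the ordinary Huffman code. At $c=2$ its worst-case redundancy is one bit, the same as that of a code designed for $c=2$. At $c=2.25$ the worst case is $2.48\ldots$ bits, although the loss against the best code still vanishes with $p_1$. At $c=2.3$ the loss is unbounded, however small $p_1$ is required to be.

\end{document}
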